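# Point-Sliding Against the Ellipsoid Method: A Sharp Inequality and Average-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faigle, Hunting, Kern, Prakash and Supowit optimized the step of the Yamnitsky-Levin algorithm. They observed that the resulting simplices method outperforms the ellipsoid method on random systems, although its proven rate of volume reduction is smaller by a factor of order $n$. We remove this factor in the average case. For every $n$-simplex and every hyperplane, the geometric mean of the volume ratios obtained by optimal point-sliding on the two sides is at most the ratio of the central cut ellipsoid method. This is sharp for odd $n$. Next, we consider Gaussian systems of rank $k$ with at least $Ck$ inequalities, a regular starting simplex, and a random choice of the violated inequality. With high probability the method lowers the log-volume at an average rate $\Omega(\ln(2n/k)/n)$, as long as its center is far from a solution compared with the slacks of that solution. The deep cut ellipsoid method cannot sustain a rate above $2/(n-1)$, and the Yamnitsky-Levin step cannot sustain one above $1/(n^2-1)$. With all methods run in $\mathbb R^n$, optimal point-sliding thus attains at least the order of the ellipsoid rate at full rank, and exceeds it by an unbounded factor when $k=o(n)$.

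**Key Words:** Ellipsoid method, simplices method, point-sliding, average-case analysis, random linear inequalities.

## 1 Introduction

The algorithm of Yamnitsky and Levin [1982] solves a system

$$Ax<b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

by enclosing its solutions in smaller and smaller simplices (see Levin [2021] for the history). We call the decrease of the logarithm of the volume in an iteration its *gain*. The guaranteed gain is about $1/(2n^2)$, against about $1/(2n)$ for the ellipsoid method.

Faigle et al. [1997] replaced the fixed step of Yamnitsky and Levin by the best step obtainable by point-sliding. We follow them in calling this the *simplices method*. Their worst-case bound remained the old one. Yet in their experiments with random systems the method converged considerably faster than the deep cut ellipsoid method. This raises two questions. Does the optimal step improve the order of the number of iterations? Can simplices be proved to keep up with ellipsoids, or to overtake them?

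We first prove an exact comparison (Theorem 4.1). Point-sliding can be slow on one side of a hyperplane, but the average of its gains on the two sides is always at least the gain of the central cut ellipsoid method.

Our main result (Theorem 6.3) concerns the unmodified simplices method on a fixed Gaussian system of rank $k$ with $m\ge Ck$ inequalities, where the violated inequality is chosen at random. It is simplest to state when all hyperplanes pass through a common point that lies well inside the starting body. The numbers of iterations needed for a total gain $G\ge 3n$ are then as follows.

| Method | Iterations |
|---|---|
| Yamnitsky-Levin step, any choice of cuts | $\Omega(n^2G)$ |
| Deep cut ellipsoid method, any choice of cuts | $\Omega(nG)$ |
| Simplices method, from a regular simplex | $O(nG/\ln(2n/k))$ in expectation |

For a general right-hand side the last bound holds until the center is within a constant multiple of $\|b-Ax^*\|_\infty$ of a reference point $x^*$, the distance being measured in the row space of $A$. If the best inequality is used in each iteration, whether violated or not, we also bound the time to find an exact solution. That result applies to Gaussian matrices with $m\ge(2+\varepsilon)n$ rows (Section 5).

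At full rank we obtain the order of the ellipsoid method, but we do not prove strict superiority. The unbounded advantage is proved for $k=o(n)$, with neither method first restricted to the row space. We count iterations in exact arithmetic and make no attempt to obtain reasonable constants.

We know of no earlier bound of this kind. Antsiferov and Bulatov [1987] estimate the volume ratio of one step in terms of the number of vertices that survive the cut. Bartels [1995] treats rounding and shallow cuts. Criado et al. [2021] speed up a sequence of steps that keep the same vertex fixed. Cutting plane methods with better worst-case rates exist (Vaidya [1996], Jiang et al. [2020]), but they maintain more complicated polytopes. Our probabilistic models are adapted from the analysis of pivot rules: random signs as in Adler and Megiddo [1985] and Adler et al. [1987], and rotationally symmetric rows as in Borgwardt [1987].

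Sections 2 and 3 describe the competing methods and give the two lower bounds in the table. Section 4 proves the two-sided inequality. Sections 5 and 6 treat balanced and random systems. Section 7 discusses the acceleration seen in the experiments. Throughout, $n\ge2$ and $N=n+1$, all rows of $A$ are nonzero, and $c,C$ denote positive absolute constants whose values may change.

## 2 The Ellipsoid Method

Write the current ellipsoid as $\{x\mid q(x)\le1\}$. Choose coordinates in which $q(x)=\|x\|^2$ and the cut is $x_1\ge\alpha$, where $-1/n\le\alpha<1$. Put

$$u=\frac{n(1-\alpha)}{n-1},\qquad w=\frac{n(1+\alpha)}{n+1}.$$

The smallest ellipsoid $\{q'\le1\}$ containing the remaining part has its center on the first axis at $(1+n\alpha)/(n+1)$. Its first semi-axis is $u(n-1)/(n+1)$, and the others are $\sqrt{uw}$ (Bland et al. [1981]). For $\alpha=0$ the gain is

$$\gamma_E=\frac{n+1}2\ln\Big(1+\frac1n\Big)+\frac{n-1}2\ln\Big(1-\frac1n\Big)\sim\frac1{2n}.\tag{2}$$

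A single deep cut can gain much more. For our comparison we need to know that this cannot continue.

**Lemma 2.1:** *Suppose that $x^*$ satisfies all cuts and that $q(x^*)<1$ for the starting ellipsoid. Then $K$ iterations have total gain at most*

$$K\ln\frac{n+1}{n-1}+n\ln\frac1{1-q(x^*)}.$$

*Proof:* As in Burrell and Todd [1985], we write the new quadratic as a combination of the old one and a slab:

$$uw\,(1-q'(x))=1-q(x)+\frac{2(1+n\alpha)}{(n-1)(1-\alpha)}(x_1-\alpha)(1-x_1).$$

Thus $1-q'(x^*)\ge(1-q(x^*))/(uw)$. The left side never exceeds $1$. So the product of the numbers $uw$ over all iterations is at least the initial value of $1-q(x^*)$.

On the other hand, the gain $\gamma$ of an iteration satisfies

$$\gamma+n\ln(uw)=\ln\frac{n+1}{n-1}+\frac{n-1}2\ln u+\frac{n+1}2\ln w\le\ln\frac{n+1}{n-1},$$

because $(n-1)u+(n+1)w=2n$. Summing proves the lemma. □

## 3 Point-Sliding and its Gain

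Let $S$ be a simplex with vertices $v_0,\dots,v_n$ and center $v_c=\frac1N\sum v_i$. An inequality $a^Tx<\beta$ has the error function $e(x)=\beta-a^Tx$. It is *violated* if $e(v_c)\le0$. Put $e_i=e(v_i)$ and $\mathbf e=(e_0,\dots,e_n)$. When describing a single step, we number the vertices so that $e_0$ is largest, and we call $v_0$ the *apex*.

If $e_0\le0$, then $S\cap\{e\ge0\}$ has volume zero and we regard the gain as infinite. Otherwise, point-sliding with parameter $t\in[0,1]$ keeps $v_0$ and replaces $v_i$ by

$$v_i'=v_0+\alpha_i(v_i-v_0),\qquad \alpha_i=\frac1{1-\omega e_i},\qquad\omega=\frac{1-t}{e_0}.$$

This is the simplex $S(t)$ of Faigle et al. [1997]. Barycentric coordinates change according to

$$\lambda_0'(x)=t\lambda_0(x)+\omega e(x),\qquad\lambda_i'(x)=\lambda_i(x)/\alpha_i\quad(i\ge1).\tag{3}$$

Hence the new simplex contains $S\cap\{e\ge0\}$, whether or not the inequality is violated. The optimal step has gain

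$$\gamma(S,e)=\max_{0\le\omega\le1/e_0}\ \sum_{i=1}^n\ln(1-\omega e_i).\tag{4}$$

The simplices method stops if $v_c$ solves (1), and otherwise applies the optimal step to a violated inequality.

Yamnitsky and Levin use $t=1-1/n^2$, which gains at least $1/(2N^2)$ on every violated inequality. For $\mathbf e=(1,\dots,1,-n)$ their step is the optimal one and gains only $\Theta(1/n^2)$. The next lemma shows that their fixed step is slow in the long run, whatever the cuts are.

**Lemma 3.1:** *Suppose that $x^*$ satisfies all cuts and has barycentric coordinates $\lambda_i>0$ in the starting simplex. Then $K$ steps with $t=1-1/n^2$ have total gain at most $K/(n^2-1)-\sum_i\ln(N\lambda_i)$.*

*Proof:* By (3), a step with gain $\gamma$ increases $\sum_i\ln(N\lambda_i(x^*))$ by at least $\gamma+\ln t$. This sum is never positive, and $-\ln t\le1/(n^2-1)$. □

To estimate the optimal gain, define

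$$\zeta=-\sum_{i=0}^ne_i,\qquad\Delta=e_0+\zeta=\max_j\Big(-\sum_{i\ne j}e_i\Big).\tag{5}$$

The inequality is violated exactly when $\zeta\ge0$.

**Lemma 3.2:** *If $\Delta>0$, then $\gamma(S,e)\ge\frac14\min\{1,\Delta^2/\|\mathbf e\|^2\}$.*

*Proof:* Take $\omega=\min\{\Delta/(2\|\mathbf e\|^2),\,1/(2\|\mathbf e\|)\}$ in (4). Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, the gain is at least $\omega\Delta-\omega^2\|\mathbf e\|^2\ge\omega\Delta/2$. □

We also need to know what a step of small gain does to the vertices.

**Lemma 3.3:** *Let the inequality be violated and $\gamma=\gamma(S,e)\le1/20$. For the optimal step put $\mu_0=0$ and $\mu_i=1-\alpha_i$, so that $v_i'=v_i-\mu_i(v_i-v_0)$. Then*

$$\sum_i\mu_i=0,\qquad\sum_{i=0}^ne(v_i')=e_0,\qquad\|\mu\|^2\le3\gamma,\qquad\|\mu\|\le\frac{4\Delta}{\|\mathbf e\|}.$$

*Proof:* All sums in this proof are over $i\ge1$. Since $\Delta\ge e_0>0$, the optimal $\omega$ is positive. The derivative of the objective in (4) at this point is $-\sum\alpha_ie_i=\sum\mu_i/\omega$. It is nonnegative, and it vanishes unless $\omega=1/e_0$.

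With $\psi(x)=-\ln(1-x)-x\ge0$ we have $\gamma=\sum\mu_i+\sum\psi(\mu_i)$. So $\psi(\mu_i)\le1/20$, which forces $|\mu_i|\le1/2$. On this interval $\psi(x)\ge x^2/3$, and therefore $\|\mu\|^2\le3\gamma$. Moreover,

$$\omega e_0\le\omega\Delta=\sum\mu_i+\sum\mu_i^2/\alpha_i\le7\gamma<1.$$

Thus $\sum\mu_i=\sum\alpha_ie_i=0$. As $e(v_i')=\alpha_ie_i+\mu_ie_0$, the second identity follows.

Finally, $\Delta=-\sum\mu_ie_i=\omega\sum\alpha_ie_i^2\ge\frac\omega2\sum e_i^2$. Hence

$$\|\mu\|\le\tfrac32\,\omega\Big(\sum e_i^2\Big)^{1/2}\le3\Delta\Big(\sum e_i^2\Big)^{-1/2}.$$

Lemma 3.2 gives $\sum e_i^2\ge\|\mathbf e\|^2-\Delta^2\ge\frac45\|\mathbf e\|^2$, which proves the last bound. □

## 4 The Two Sides of a Hyperplane

If the worst cut $\mathbf e=(1,\dots,1,-n)$ is reversed, the half-simplex is itself a simplex and the gain is constant. A compensation of this kind always occurs, and its exact size is the constant (2) of the ellipsoid method.

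**Theorem 4.1:** *For every $n$-simplex $S$ and every nonconstant affine function $e$,*

$$\gamma(S,e)+\gamma(S,-e)\ge2\gamma_E .$$

*Equality holds if and only if $n$ is odd and $e$ takes a value $p>0$ at half of the vertices and the value $-p$ at the others.*

*Proof:* We may assume that $e$ takes both signs on $S$, since otherwise one gain is infinite. Scale $e$ so that its minimum on $S$ is $-q$ and its maximum is $1-q$, where $0<q<1$. Put $\theta_i=e_i+q\in[0,1]$. Let $s$ be the mean of the $\theta_i$ after a largest one is deleted, and $s'$ the mean after a smallest one is deleted. Then $s'=s+1/n$.

For $z\in[0,1]$ and $\omega=(q-z)/(q(1-q))$ we have

$$1-\omega e_i=\theta_i\frac zq+(1-\theta_i)\frac{1-z}{1-q}.$$

We bound the logarithm by its chord, in the manner of Hoeffding [1963]:

$$\ln(1-\omega e_i)\ge\theta_i\ln\frac zq+(1-\theta_i)\ln\frac{1-z}{1-q}.\tag{6}$$

Here $0\ln0=0$. If $z\le q$, then $\omega$ is admissible in (4) for $e$. If $z\ge q$, then $-\omega$ is admissible for $-e$. Write $\mathrm{KL}(z,q)=z\ln\frac zq+(1-z)\ln\frac{1-z}{1-q}$. The choices $z=s$ and $z=s'$ give

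$$\gamma(S,e)\ge n\,\mathrm{KL}(s,q)\ \text{ if }s\le q,\qquad\gamma(S,-e)\ge n\,\mathrm{KL}(s',q)\ \text{ if }s'\ge q.$$

Let $\hat q$ be the point of $[s,s']$ nearest to $q$. Gains are nonnegative, and $\mathrm{KL}(z,q)$ increases strictly as $q$ moves away from $z$. So in all cases

$$\gamma(S,e)+\gamma(S,-e)\ge n\big(\mathrm{KL}(s,\hat q)+\mathrm{KL}(s',\hat q)\big).$$

Let $H(z)=-z\ln z-(1-z)\ln(1-z)$, $\bar s=(s+s')/2$ and $h=1/(2n)$. Then

$$
\begin{aligned}
\mathrm{KL}(s,\hat q)+\mathrm{KL}(s',\hat q)&=2\,\mathrm{KL}(\bar s,\hat q)+2H(\bar s)-H(\bar s-h)-H(\bar s+h)\\
&=2\,\mathrm{KL}(\bar s,\hat q)+\int_{-h}^h\frac{h-|x|}{(\bar s+x)(1-\bar s-x)}\,dx .
\end{aligned}
$$

The integral is strictly convex in $\bar s$ and symmetric about $1/2$. Its minimum is therefore $2\ln2-2H(\frac12+h)=2\gamma_E/n$. This proves the inequality.

Equality requires $q=\hat q=\bar s=1/2$ and equality in (6). The latter means $\theta_i\in\{0,1\}$ for all $i$, which gives the stated configuration. For that configuration, (4) is maximized at $\omega e_0=1/n$ and equals $\gamma_E$ on both sides. □

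**Corollary 4.2:** *Let hyperplanes be presented one at a time, each chosen with full knowledge of the past. Suppose that a fair coin decides which side is kept, and that the optimal step is applied to that side. The expected number of cuts needed for a total gain $G>0$ is at most $G/\gamma_E+2$.*

*Proof:* Truncate every gain at $2\gamma_E$. By Theorem 4.1, each truncated gain has conditional expectation at least $\gamma_E$. Their sum up to and including the last cut is at most $G+2\gamma_E$. Take expectations. □

The central cut ellipsoid method needs $\lceil G/\gamma_E\rceil$ cuts for the same gain.

## 5 Balanced Systems

In a fixed system the inequalities are used repeatedly, and their orientations are not drawn afresh. The following deterministic property can replace the coin.

**Definition 5.1:** *For $0<\theta\le1$, the matrix $A$ is $\theta$-balanced if $\|(Ax)_+\|\ge\theta\|Ax\|$ for all $x$. Here $(\cdot)_+$ is the componentwise positive part.*

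The *best cut rule* stops when $v_c$ is a solution. Otherwise it applies the optimal step to the inequality with the largest gain among all $m$ inequalities.

**Theorem 5.2:** *Let $A$ be $\theta$-balanced. Let the starting simplex $S_0$ contain a point $x^*$ with slack vector $s=b-Ax^*>0$, and put*

$$G=\ln\frac{\operatorname{vol}S_0}{\operatorname{vol}(S_0\cap\{Ax\le b\})}.$$

*The best cut rule finds a solution of (1) within*

$$\frac{64NG}{\theta^2}+2nN^2\ln\frac{2N^{3/2}\|s\|}{\theta\min_ls_l}$$

*iterations.*

*Proof:* Translate $x^*$ to the origin. For the current simplex put $F^2=\sum_i\|Av_i\|^2$, and let $F_*=2N^{3/2}\|s\|/\theta$.

Suppose that $F\ge F_*$. With $u_j=\sum_{i\ne j}v_i$ we have

$$\sum_j\|Au_j\|^2=F^2+(N-2)\Big\|A\sum_iv_i\Big\|^2 .$$

So $\|Au_j\|\ge F/\sqrt N$ for some $j$. By (5), inequality $l$ has $\Delta_l\ge(Au_j)_l-ns_l$. Consequently

$$\Big(\sum_l(\Delta_l)_+^2\Big)^{1/2}\ge\frac{\theta F}{\sqrt N}-n\|s\|\ge\frac{\theta F}{2\sqrt N},$$

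while the error vectors $\mathbf e^{(l)}$ satisfy

$$\Big(\sum_l\|\mathbf e^{(l)}\|^2\Big)^{1/2}\le F+\sqrt N\|s\|\le2F.$$

By Lemma 3.2, some inequality has gain at least $\theta^2/(64N)$. The total gain never exceeds $G$, so there are at most $64NG/\theta^2$ such iterations.

Now consider the first simplex $S$ with $F<F_*$. Its multiple by $\min_ls_l/F_*$ lies in $S$ and consists of solutions, so it lies in all later simplices. Every further iteration gains at least $1/(2N^2)$. This gives the second term. □

**Corollary 5.3:** *Fix $\varepsilon>0$. Let $A$ have independent standard normal entries and $m\ge(2+\varepsilon)n$ rows. Except with probability exponentially small in $m$, the following holds. Whenever $b=Ax^*+D\mathbf 1$ with $D>0$, and $S_0\ni x^*$ has diameter $R\ge D$, the best cut rule finds a solution in*

$$O_\varepsilon\big(n^2\ln(R/D)+n^3\ln m\big)$$

*iterations.*

*Proof:* We use the inequality of Gordon [1985] in the form given by Thrampoulidis et al. [2015]. For compact sets $X,Y$ and independent standard normal vectors $g,h$, it states that

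$$\Pr\Big(\min_{x\in X}\max_{y\in Y}y^TAx<\tau\Big)\le2\Pr\Big(\min_{x\in X}\max_{y\in Y}\big(\|x\|g^Ty+\|y\|h^Tx\big)\le\tau\Big).$$

Let $X$ be the unit sphere and $Y$ the nonnegative part of the unit ball. The two min-max values are then $\min_{x\in X}\|(Ax)_+\|$ and $(\|g_+\|-\|h\|)_+$. By concentration, the second exceeds $\frac12(\sqrt{m/2}-\sqrt n)$, except with exponentially small probability. Likewise $\|A\|\le3\sqrt m$. Hence $A$ is $\theta$-balanced with $\theta$ depending only on $\varepsilon$.

Shrinking $S_0$ about $x^*$ by the factor $D/(3\sqrt mR)$ shows that $G\le n\ln(3\sqrt mR/D)$. Apply Theorem 5.2. □

The known worst-case estimate has $n^3$ in front of $\ln(R/D)$. For $m\le(2-\varepsilon)n$ a Gaussian matrix is, with high probability, not balanced at all, since the cone $\{Ax<0\}$ is nonempty (Wendel [1962]).

## 6 Random Systems

We now return to the simplices method itself. Only violated inequalities are used, and in each iteration one of them is chosen uniformly at random.

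Let $1\le k\le n$. A *Gaussian matrix of rank $k$* is a product $A=WP$ with independent factors, where $W\in\mathbb R^{m\times k}$ has independent standard normal entries and $P\in\mathbb R^{k\times n}$ is uniformly distributed among the matrices with orthonormal rows. For $k=n$ this is an ordinary Gaussian matrix.

The simplices visited depend on $A$, so we need estimates that hold for all of them at once.

**Lemma 6.1:** *Let $z_1,\dots,z_p$ be independent standard normal vectors in $\mathbb R^k$, where $p\ge4k$, and let $\eta>0$. With probability at least $1-\exp(-p/8)-\exp(-2p\eta^2)$:*

*(i) $\sum_i(z_i^Tx)^2\le4p\|x\|^2$ for all $x$;*

*(ii) for every intersection of two half-spaces, the fraction of the $z_i$ lying in it differs from its Gaussian measure by at most $C\sqrt{k/p}+\eta$.*

*Proof:* For (i) see Davidson and Szarek [2001], Theorem II.13. The sets in (ii) form a class of VC dimension $O(k)$. So (ii) follows from Vershynin [2018], Theorem 8.3.23, and the bounded differences inequality. □

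Call an affine function *admissible* if it depends only on $Px$. The error functions of (1) are admissible. When $k$ is small, the values of an admissible function at the vertices of a regular simplex resemble a Gaussian sample. Their maximum then lies about $\sqrt{\ln(N/k)}$ or more standard deviations above their mean (cf. Gluskin [1989]). The next lemma shows that this property survives any number of point-sliding steps, apart from a few outlying vertices.

**Lemma 6.2:** *Let $S_0$ be a fixed regular simplex, and let $\Lambda=\ln(N/k)$ exceed a sufficiently large absolute constant. With probability at least $1-2\exp(-cn^{1/3})$ over $P$, the following holds for every simplex obtained from $S_0$ by point-sliding with admissible error functions. There is a set $I$ containing all but at most $N/\Lambda^4$ vertex indices such that every admissible $f$ satisfies*

$$\max_if(v_i)-\bar f\ge\frac{\sqrt\Lambda}{40}\Big(\frac1N\sum_{i\in I}(f(v_i)-\bar f)^2\Big)^{1/2},\tag{7}$$

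*where $\bar f$ is the mean of $f(v_i)$ over $I$.*

*Proof:* Let $U\subseteq\mathbb R^N$ be the space of value vectors of admissible functions at the vertices of $S_0$. By regularity, $U$ is the sum of $\mathbb R\mathbf 1$ and a uniformly distributed $k$-dimensional subspace of $\mathbf 1^\perp$. We may therefore assume that

$$U=\{(\xi+h^Tz_i)_i\mid\xi\in\mathbb R,\ h\in\mathbb R^k\}$$

with independent standard normal vectors $z_i$. Assume the conclusions of Lemma 6.1 with $p=N$ and $\eta=(k/N)^{1/3}$. The error in (ii) is then at most $2\exp(-\Lambda/3)$.

*Claim:* For each simplex reached there are a set $J$ of at most $k$ indices and numbers $w_i>0$, $i\notin J$, with the following property. For every admissible $f$ there is $u\in U$ such that $f(v_i)=u_i/w_i$ for all $i\notin J$.

We prove this by induction, starting from $J=\emptyset$. We also show that the vectors $(f(v_i))_{i\notin J}$ span a space of dimension at most $k+1-|J|$, which gives $|J|\le k$.

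Consider a step with apex $v_j$. The function $\tilde f=f-\omega f(v_j)e$ is admissible, and

$$f(v_i')=\frac{\tilde f(v_i)}{1-\omega e_i}$$

for $i\ne j$. If $t>0$, this also holds for $i=j$. We multiply each $w_i$ by $1-\omega e_i$, and we keep $J$ if $t>0$ or $j\in J$. Otherwise we add $j$ to $J$. In that case every $\tilde f$ vanishes at $v_j$, while the constant function $1$ does not, so the dimension drops. This proves the Claim.

Put $\tau=\sqrt{\Lambda/2}$, and let $\Psi$ be the upper tail of the standard normal distribution. Since $\Psi(\tau)\ge\exp(-\Lambda/4)/(3\tau)$, every intersection of two half-spaces with measure at least $\Psi(\tau)/3$ contains some $z_i$ with $i\notin J$.

The Claim for $f=1$ shows that $w_i=\xi_0+g^Tz_i$ for some $\xi_0$ and $g$. Since $w_i>0$ also for a point with $g^Tz_i\le-\tau\|g\|$, we have $\xi_0>\tau\|g\|$. After scaling,

$$w_i=1+g^Tz_i,\qquad\|g\|\le1/\tau .$$

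Let $I=\{i\notin J\mid w_i\ge1/2\}$. The fraction of indices outside $I$ is at most

$$k/N+\Psi(\tau/2)+2\exp(-\Lambda/3)\le\Lambda^{-4}.$$

By the Claim, every admissible $f$ has the form $f(v_i)=\xi+h^Tz_i/w_i$ for $i\notin J$. Lemma 6.1(i) gives

$$\sum_{i\in I}(f(v_i)-\xi)^2\le16N\|h\|^2 .$$

So $|\bar f-\xi|\le6\|h\|$, and the square root in (7) is at most $4\|h\|$. If $h=0$ we are done.

Otherwise consider the set $\{z\mid h^Tz\ge\tau\|h\|,\ g^Tz\le2\}$. It contains every $z$ for which $\tau\le h^Tz/\|h\|\le2\tau$ and the inner product of $z$ with the component of $g$ orthogonal to $h$ is nonpositive. Its measure is therefore at least $\Psi(\tau)/3$. Hence $f(v_i)\ge\xi+\tau\|h\|/3$ for some $i$. For large $\Lambda$, the left side of (7) is at least $\tau\|h\|/6$, as required. □

We come to the main result.

**Theorem 6.3:** *There are absolute constants $c,C>0$ with the following property. Let $A=WP$ be a Gaussian matrix of rank $k$ with $m\ge Ck$ rows. Let $S_0$ be a fixed regular simplex; if $k=n$, it may be any simplex. With probability at least $1-2\exp(-cm)-2\exp(-cn^{1/3})$, the following holds for all $b$, all $x^*$ and all $G\ge1$.*

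*The simplices method, with a uniformly random violated inequality in each iteration, needs at most*

$$\frac{CnG}{\ln(2n/k)}$$

*iterations in expectation until*

*(i) its total gain is at least $G$, or*

*(ii) $\|P(v_c-x^*)\|<C\,\|b-Ax^*\|_\infty$.*

A single iteration need not gain much, even in expectation. The obstacle is a needle-shaped simplex whose long end is cut off by almost all violated inequalities. We show that the center then quickly changes its position relative to $x^*$, after which the long end can serve as an apex. The resulting gain pays for the wait.

*Proof:* Fix $\kappa=10^{-8}$ and $\delta=\kappa/1000$. Assume that the rows of $W$ satisfy Lemma 6.1 with error at most $\delta$ in (ii). If $\ln(N/k)$ exceeds a sufficiently large constant, put $\Lambda=\ln(N/k)$ and assume the conclusion of Lemma 6.2. Otherwise put $\Lambda=1$ and $I=\emptyset$. In both cases $\Lambda\ge c\ln(2n/k)$, and at most $N/\Lambda^4$ indices lie outside $I$.

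Point-sliding commutes with the map $x\mapsto P(x-x^*)$. We write $v_i\in\mathbb R^k$ for the images of the vertices. An inequality then has errors $e_i=\beta-a^Tv_i$, where $a$ is a row of $W$ and $|\beta|\le D:=\|b-Ax^*\|_\infty$. Put

$$y=\sum_iv_i,\qquad\sigma^2=\frac1N\sum_i\|v_i\|^2 .$$

We end the run when (i) holds or $\|y\|<ND/\delta$. Before that,

$$N|\beta|\le\delta\|y\|\quad\text{and}\quad|\beta|\le\delta\sigma.\tag{8}$$

An inequality with $e_0\le0$ has infinite gain, so in all lower bounds on gains we may assume $e_0>0$.

*Blocks.* We divide the run into blocks. At the start of a block we fix a length $T$ and a threshold $\Gamma\le1$. The block lasts at most $T$ iterations. It *succeeds* if one of them has gain at least $\Gamma$, or if the run ends during the block. We shall arrange that, conditionally on the past,

$$\Gamma\cdot\Pr(\text{success})\ge c\,\Lambda T/N.\tag{9}$$

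The thresholds of all successful blocks sum to at most $G+1$. Taking expectations, (9) bounds the expected length of the run by $N(G+1)/(c\Lambda)$, which proves the theorem.

*Two estimates for one iteration.* If $y\ne0$, put $d=y/\|y\|$ and let $v_i^\perp$ be the component of $v_i$ orthogonal to $d$. Call a nonzero $v_i$ *open* if its angle with $d$ is at least $\kappa$, and call all other vertices *closed*. By (8), all rows with $a^Td\ge\delta$ are violated, and no row with $a^Td<-\delta$ is. So the violated fraction lies within $2\delta$ of $1/2$.

If $y=0$, then $D=0$ and all rows are violated. In this case put $v_i^\perp=v_i$ and call all nonzero vertices open.

By Lemma 6.1(i) and (8), the mean of $\|\mathbf e\|^2$ over the rows is at most $9N\sigma^2$. Hence all but $\delta m$ rows satisfy

$$\|\mathbf e\|^2\le9N\sigma^2/\delta.\tag{10}$$

Let $v_j$ be open. Consider the rows that satisfy (10), $a^Tv_j\le-2\delta\|v_j\|$ and $a^Ty\ge2\delta\|y\|$. They are violated, and they form a fraction of at least $\kappa/(2\pi)-4\delta\ge\kappa/10$ of all rows. By (5) and (8), they have

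$$\Delta\ge a^Ty-a^Tv_j-n\beta\ge2\delta\|v_j\|.$$

Lemma 3.2 therefore gives

$$\Pr\Big(\text{gain}\ge\frac{\delta^3\|v_j\|^2}{9N\sigma^2}\Big)\ge\frac\kappa{10}\qquad\text{for every open }v_j.\tag{11}$$

We now distinguish three cases at the start of a block.

*Case 1: $\sum_{i\in I}\|v_i\|^2\ge\kappa^2N\sigma^2$.* Here $I\ne\emptyset$, so $\Lambda$ is large. For each $i$, at most $1\%$ of the rows have $|a^Tv_i|<\|v_i\|/100$. By Markov's inequality with weights $\|v_i\|^2$, all but $2\%$ of the rows satisfy

$$\sum_{i\in I}(a^Tv_i)^2\ge\frac1{20000}\sum_{i\in I}\|v_i\|^2 .$$

Thus at least $40\%$ of the rows are violated, satisfy (10), and have $\sum_{i\in I}e_i^2\ge c_1^2N\sigma^2$, where $c_1=\kappa/300$.

For such a row let $\bar e$ be the mean of the $e_i$ over $I$, and let $\rho^2=\frac1N\sum_{i\in I}(e_i-\bar e)^2$. Then $\rho+|\bar e|\ge c_1\sigma$. Since $|I|\bar e=-\zeta-\sum_{i\notin I}e_i$, the Cauchy-Schwarz inequality and (10) give

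$$|\bar e|\le\frac{2\zeta}N+\frac{6\sigma}{\Lambda^2\sqrt\delta}\le\frac{2\zeta}N+\frac{c_1\sigma}8 .$$

If $\zeta\ge c_1N\sigma/16$, then $\Delta\ge c\sqrt\Lambda\,\sigma$. Otherwise $|\bar e|\le c_1\sigma/4$ and $\rho\ge3c_1\sigma/4$, and (7) gives $\Delta\ge e_0\ge c\sqrt\Lambda\,\sigma$. By Lemma 3.2, the gain is at least $c\Lambda/N$. So (9) holds with $T=1$.

*Case 2: Case 1 fails and $\sum_i\|v_i^\perp\|^2\ge4\kappa^2N\sigma^2$.* The closed vertices contribute at most $\kappa^2N\sigma^2$ to this sum, and so do the vertices indexed by $I$. Hence some open $v_j$ with $j\notin I$ has $\|v_j\|^2\ge\kappa^2\Lambda^4\sigma^2$. By (11), condition (9) holds with $T=1$.

*Case 3: Cases 1 and 2 fail.* Let $v_j$ be a longest vertex at the start of the block. Let $\ell$ be its length, $\sigma_0$ the value of $\sigma$ at that time, and $M=\ell/\sigma_0$. Then $1\le M^2\le N$. Since Case 1 fails, also $M^2\ge\Lambda^4/2$. Choose

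$$T=\lceil2\log_2M\rceil+13,\qquad\Gamma=\frac{\delta^3M}{144N}.$$

Call an iteration *small* if its gain is less than $\Gamma$. We follow the block for as long as all iterations are small and the run continues. Vertices keep their labels during the block.

While all vertices have length at most $2\ell$, Lemma 3.3 shows that a small iteration moves them by

$$\Big(\sum_i\|v_i'-v_i\|^2\Big)^{1/2}\le4\ell\sqrt{3\Gamma}.$$

We have $\Gamma\le\delta^3/(144M)$ and $T\le14\sqrt M$. By induction, the total displacement during the block is at most $\kappa\ell/2$ in this norm. In particular,

$$\|v_i\|\le2\ell\ \text{ for all }i,\qquad\|v_j\|\ge\ell/2,\qquad\sigma\le2\sigma_0,$$

and $v_j$ stays within the angle $\kappa$ of its initial direction. If $v_j$ is open at some time, then by (11) the next iteration has gain at least $\Gamma$ with probability at least $\kappa/10$.

Suppose that $v_j$ has been closed up to and including the present time. Then $d$ is within the angle $3\kappa$ of its initial value. Since Case 2 failed,

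$$\Big(\sum_i\|v_i^\perp\|^2\Big)^{1/2}\le(2\kappa+3\kappa+\kappa/2)\sqrt N\sigma_0\le6\kappa\sqrt N\sigma_0 .$$

The vector $p$ with entries $p_i=d^Tv_i$ therefore satisfies $\frac12\sqrt N\sigma_0\le\|p\|\le2\sqrt N\sigma_0$.

For a row $a$ put $\phi=a^Td$ and $q_i=a^Tv_i^\perp$, so that $\mathbf e=\beta\mathbf 1-\phi p-q$. Call the row *typical* if

$$\phi\ge1/100\quad\text{and}\quad\|q\|^2\le400\sum_i\|v_i^\perp\|^2 .$$

By Lemma 6.1, typical rows form more than $48\%$ of all rows. They are violated, so the chosen row is typical with probability at least $0.9$. For a typical row, our constants give

$$\|q\|+\sqrt N|\beta|\le\frac{\phi\|p\|}{1000},\qquad\frac{\phi\|p\|}2\le\|\mathbf e\|\le2\phi\|p\|,\qquad\frac{\phi\|y\|}2\le\zeta\le2\phi\|y\|.\tag{12}$$

Moreover $\sum_i|e_i|\le2Ne_0+\zeta\le2N\Delta$. Hence $\frac12\phi\|p\|^2\le|\mathbf e^Tp|\le4N\ell\Delta$, that is,

$$\Delta\ge\frac{\phi\,\sigma_0}{32M}.\tag{13}$$

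Consider a small iteration with a typical row. Lemma 3.2 gives $\zeta\le\Delta\le2\sqrt\Gamma\,\|\mathbf e\|$. By (12),

$$\|y\|\le16\sqrt{N\Gamma}\,\sigma_0\le M\sigma_0.\tag{14}$$

By Lemma 3.3, the new sum of the vertices is $y'=y-\sum_i\mu_iv_i$, and $a^Ty'=N\beta-e_0$. Thus

$$\phi\,d^Ty'=N\beta-e_0+\mu^Tq .$$

The same lemma and (12) give $|\mu^Tq|\le\Delta/100$. Also $e_0\ge e_0/50=(\Delta-\zeta)/50$. Using (8), (12) and (13), we obtain

$$d^Ty'\le\frac1\phi\Big(\delta\|y\|+\frac\zeta{50}-\frac\Delta{100}\Big)\le\frac{\|y\|}4-\frac{\sigma_0}{3200M}.$$

If $v_j$ is still closed after the iteration, then $y'$ is within the angle $4\kappa$ of $d$. So $d^Ty'\ge\|y'\|/2$, and therefore

$$\|y'\|\le\frac{\|y\|}2\quad\text{and}\quad\|y\|\ge\frac{\sigma_0}{800M}.\tag{15}$$

By (14) and (15), fewer than $2\log_2M+11$ consecutive iterations can be small, use typical rows and leave $v_j$ closed. So if typical rows are drawn for as long as $v_j$ is closed, then within $T-1$ iterations the block succeeds or $v_j$ becomes open. Hence

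$$\Pr(\text{success})\ge0.9^T\,\frac\kappa{10}\ge cM^{-1/3}.$$

Finally, $M^{1/2}\ge\Lambda/2$ and $M^{1/6}\ge cT$. Therefore

$$\Gamma\cdot\Pr(\text{success})\ge\frac{cM^{2/3}}N\ge\frac{c\,\Lambda T}N ,$$

which is (9). □

Two special cases show what the theorem means.

First let $b=Ax^*+D\mathbf 1$ with $D>0$, and let $S_0\ni x^*$ have diameter $R\ge D$. As in Corollary 5.3, the total gain cannot exceed $n\ln(2\sqrt mR/D)$. So the center comes within distance $CD$ of $x^*$, measured in the row space, after $O(n^2\ln(mR/D)/\ln(2n/k))$ iterations in expectation.

Next let $b=Ax^*$. Then alternative (ii) never occurs, and we obtain the table of Section 1.

**Corollary 6.4:** *In the setting of Theorem 6.3, let $b=Ax^*$ and $G\ge3n$. Suppose that $x^*$ lies in the starting simplex, respectively ellipsoid, shrunk by the factor $1/2$ about its center. For a total gain $G$, the simplices method needs $O(nG/\ln(2n/k))$ iterations in expectation. For every choice of cuts from the system, the deep cut ellipsoid method needs at least $(n-1)G/4$ iterations, and the Yamnitsky-Levin algorithm needs at least $(n^2-1)G/2$.*

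*Proof:* The first bound is Theorem 6.3. The additive terms in Lemmas 2.1 and 3.1 are at most $n\ln(4/3)$ and $N\ln2$, and both are less than $G/2$. Also $\ln\frac{n+1}{n-1}\le\frac2{n-1}$. □

## 7 Acceleration

Faigle et al. [1997] also report very large volume reductions shortly before convergence, mostly in iterations where the half-simplex is a simplex. We do not establish this effect for a fixed Gaussian system. It can, however, be proved in a simpler model, which also gives a logarithmic advantage at full rank.

Fix $x^*$ in the interior of $S_0$. In each iteration, map the current simplex affinely to a regular one, and draw a hyperplane through $x^*$ whose normal is uniformly distributed in these coordinates. Orient it so that it is violated, tossing a coin in case of a tie. We call these *invariant random cuts*. Unlike the cuts of Section 6, their distribution adapts to the current simplex.

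**Proposition 7.1:** *Under invariant random cuts, each iteration has gain at least $c\ln n/n$ with conditional probability at least $c$. Moreover, the half-simplex has volume zero after at most $14N(3N)^n$ iterations in expectation.*

*Proof:* Let $\lambda$ be the vector of barycentric coordinates of $x^*$. Up to a positive factor, $e_i=\pm(Z_i-\lambda^TZ)$ with $Z$ standard normal in $\mathbb R^N$. Let $\bar Z$ be the mean of its entries. If $e_0>0$, then

$$\Delta\ge\min\{\max_iZ_i-\bar Z,\ \bar Z-\min_iZ_i\},\qquad\|\mathbf e\|^2\le\|Z\|^2+\Delta^2/N .$$

With probability at least $c$, the minimum exceeds $c\sqrt{\ln n}$ and $\|Z\|^2\le CN$. Lemma 3.2 gives the first assertion.

Let $\lambda_j$ be a largest coordinate. The event that $Z_j\ge1$ and $0\le Z_i<1/N$ for all $i\ne j$ has probability at least $(3N)^{-n}/7$. On this event the plus sign gives $e_j\ge0$ and $e_i<0$ for $i\ne j$. Since

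$$\lambda_je_j=\sum_{i\ne j}\lambda_i|e_i|\le\lambda_j\sum_{i\ne j}|e_i|,$$

this orientation is violated, and so it is chosen with probability at least $1/2$.

If $\lambda_j=1$, the half-simplex is then the single point $x^*$. Otherwise it is a simplex, the optimal step has $t=0$, and (3) gives $\lambda_j'=0$. By (3), a coordinate that is zero stays zero. So $N$ such iterations suffice. □

This bound is very large, but it does not depend on the required accuracy. By Lemma 2.1, the ellipsoid method admits no such bound.

It remains open whether the factor $\ln(2n/k)$ in Theorem 6.3 can be replaced by $\ln n$. This would give an unbounded advantage over the ellipsoid method on Gaussian systems of full rank as well.
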